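\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumptions}

\begin{document}
\title{On the relaxation of EM algorithms:\\ global optimality and a sharp computational threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kullback-proximal algorithms of Chr\'etien and Hero replace the unit weight of the Kullback penalty in EM by a relaxation parameter $\beta$. We determine what a choice $\beta<1$ achieves globally, and how far $\beta$ can be lowered in polynomial time. For discrete latent variable models of degree $m\geq2$, the worst-case gap between the limiting and the maximal log-likelihood per observation is an explicit function of $m$ and $\beta$, finite exactly when $\beta<1$. For gene counting models with $n$ observations, the computational threshold is
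$$
1-\beta=n^{-\gamma_m},\qquad \gamma_m=\max_{t=1,2,\ldots}\Big(1-\frac1t\Big)\Big(1-\frac{t}{2m}\Big).
$$
Up to logarithmic factors, approximate fixed points at this level are found by a deterministic polynomial time algorithm. No smaller exponent is possible under the Strongish Planted Clique Hypothesis or, for $m=2$, under the Exponential Time Hypothesis. Under the same hypotheses, the smallest error per observation with which the log-likelihood of these models can be maximized in polynomial time is $(m\gamma_m+o(1))\log n$.
\end{abstract}

\section{Introduction}

Maximum likelihood estimation from $n$ incompletely observed samples asks for the maximum $l^*$, over a parameter set $\Theta$, of
\begin{equation}
\label{ml}
l(\theta)=\frac1n\sum_{i=1}^n\log g_i(\theta),\qquad g_i(\theta)=\sum_{z}f_i(z;\theta),
\end{equation}
where $f_i(z;\theta)$ is the joint probability of the $i$th observation and of the hidden value $z$. We call $\Delta(\theta)=l^*-l(\theta)$ the {\em gap} of $\theta$.

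The usual tool for this problem is the EM algorithm \cite{DLR}. Chr\'etien and Hero \cite{CH00} identified it with the case $\beta_k=1$ of the Kullback proximal point (KPP) iteration
\begin{equation}
\label{kpp}
\theta^{k+1}\in{\rm argmax}_{\theta\in\Theta}\;l(\theta)-\beta_kI(\theta,\theta^k),
\end{equation}
in which $I$ is the Kullback divergence between the conditional laws of the hidden data. In \cite[Theorem 3.2.1]{CH08} they found a property of (\ref{kpp}) which is not local: if $\beta_k\rightarrow\beta>0$, a cluster point $\bar\theta$ in the domain of the penalty is a {\em global} maximizer of $l-\beta I(\cdot,\bar\theta)$. We call such points $\beta$-stable. Lowering $\beta$ shrinks the set of stable points, from the fixed points of EM at $\beta=1$ to the maximum likelihood estimates at $\beta=0$. The same paper describes the choice of the relaxation sequence as largely open. It does not say how good a $\beta$-stable point is, nor for which $\beta$ one can be found.

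The general convergence theory of EM and related proximal methods, from \cite{Wu} and \cite{Tseng} to \cite{KKS} and \cite{CFS}, deals with stationarity and with convergence of the iterates, and leaves these two questions aside. On the negative side, it is known that Bregman proximal methods can linger near spurious boundary points \cite{CLS}, that mixture likelihoods can have arbitrarily bad local maxima \cite{Jin}, and that maximizing them is NP-hard \cite{TD}. None of these facts decides what happens between $\beta=0$ and $\beta=1$.

Our aim is to answer both questions in the worst case. Firstly, we consider all models in which $f_i(z;\cdot)$ is a product of $m$ nonnegative affine functions, such as latent class models, hidden Markov models and discrete Bayesian networks. For $m\geq2$, the supremum of the limiting gaps of (\ref{kpp}) with $\beta_k=\beta<1$ is exactly
\begin{equation}
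\label{Gamma}
\Gamma_m(\beta)=\log\inf_{0<s<1}\frac{s^{-m\beta/(1-\beta)}-s^m}{(1-s)^m}\;\leq\; m\log\frac{e}{1-\beta}.
\end{equation}
It does not depend on the data, the starting point or the number of parameters. For EM the supremum is infinite.

Secondly, and this is the main result, we locate the limit of polynomial time computation. We do so for the models in which each observation is a known, possibly random, function of $m$ independent draws from an unknown discrete distribution. These are the models of gene counting \cite{CSS}, one of the earliest EM algorithms. Set
\begin{equation}
\label{gamma}
\gamma_m=\max_{t=1,2,\ldots}\Big(1-\frac1t\Big)\Big(1-\frac{t}{2m}\Big),\qquad\text{so that}\quad
\gamma_2=\frac14,\quad\gamma_3=\frac13,\quad\gamma_4=\frac5{12}.
\end{equation}
Approximately $\beta$-stable points can be computed in polynomial time when $1-\beta$ is smaller than $n^{-\gamma_m}$ by a power of $\log n$ (Theorem \ref{easy}). They cannot when $1-\beta=n^{-\gamma}$ with $\gamma<\gamma_m$, under complexity hypotheses recalled in Section \ref{lower}, and for every fixed $\beta<1$ the task is NP-hard (Corollary \ref{hard}). As an application, we find the best accuracy with which these likelihoods can be maximized in polynomial time.

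The closest earlier results on this last problem that we know come from haplotype inference. The minimum entropy set cover problem of Halperin and Karp \cite{HK}, whose approximability was settled in \cite{CFJ}, is a hard assignment counterpart of the concave case $m=1$. Halperin and Hazan \cite{HH} optimize a semidefinite relaxation of the haplotype likelihood, for which $m=2$. Our proofs also draw on combinatorial optimization. Replacing a dense solution by a tree is an idea familiar from directed Steiner problems \cite{Charikar}, and our rounding adapts the greedy analysis of set cover \cite{Chvatal}. The lower bounds use theorems of Raz \cite{Raz} and of Dinur and Manurangsi \cite{DM}, and the random graph product in the form analyzed by Manurangsi, Rubinstein and Schramm \cite{MRS}.

Section \ref{frame} sets up the framework and Section \ref{global} computes the worst limiting gap. The algorithm is built in Section \ref{upper}, and the matching lower bounds are proved in Section \ref{lower}. Section \ref{appl} returns to likelihood maximization.

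\section{The Kullback proximal framework}
\label{frame}

This section introduces the two classes of models and the measure of stability used throughout.

\subsection{Notations and assumptions}

We write $|x|$ for the $\ell^1$ norm, $e_a$ for the coordinate vectors and $[N]$ for $\{1,\ldots,N\}$. Inequalities between vectors are coordinatewise. Elements of $[N]$ are called letters, and for a word $z=z_1\cdots z_d$ we put $x_z=x_{z_1}\cdots x_{z_d}$. Further,
$$
\tau=1-\beta,\qquad h(\beta)=-\beta\log\beta-\tau\log\tau,\qquad \Lambda=1+\frac12+\cdots+\frac1n\leq1+\log n.
$$
The maximum in (\ref{gamma}) is attained at the integer $t=t_m\leq m$ for which $t(t-1)<2m\leq t(t+1)$, as one sees by comparing consecutive terms. Thus
\begin{equation}
\label{mgamma}
m\gamma_m=m-\frac{t_m-1}2-\frac m{t_m}.
\end{equation}
By (\ref{gamma}), $\gamma_1=0$ and $\gamma_m$ is nondecreasing in $m$.

\begin{ass}
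\label{ass1}
{\rm (i) $\Theta$ is a polytope, and the sums over $z$ in (\ref{ml}) are finite.\\
(ii) Each $f_i(z;\cdot)$ is a product of $m$ affine functions which are nonnegative on $\Theta$.\\
(iii) $l(\theta^0)>-\infty$, and $0<\beta_k\leq1$ for all $k$.}
\end{ass}

We then speak of a model of {\em degree} $m$. Constant factors are allowed. A discrete Bayesian network with $m$ nodes, hidden or not, has degree $m$. A hidden Markov model observed on sequences of length $T$ has degree $2T$. The computational results concern the following subclass.

\begin{defn}
A {\em pooled model} of degree $m$ is given by $\Theta=\{\theta\in\mathbb R_+^N\mid|\theta|=1\}$ and
$$
f_i(z;\theta)=c_i(z)\,\theta_z,\qquad z\in[N]^m,
$$
where each $c_i$ is a known nonnegative function which is not identically zero.
\end{defn}

Here $c_i(z)$ is, up to an irrelevant factor depending on $i$, the probability of the $i$th observation given the draws $z_1,\ldots,z_m$.

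\subsection{Stable points}

Let $\pi_i(z;\theta)=f_i(z;\theta)/g_i(\theta)$. For $l(\bar\theta)>-\infty$, put
$$
I(\theta,\bar\theta)=\frac1n\sum_{i,z}\pi_i(z;\bar\theta)\log\frac{\pi_i(z;\bar\theta)}{\pi_i(z;\theta)},\qquad
Q(\theta,\bar\theta)=\frac1n\sum_{i,z}\pi_i(z;\bar\theta)\log\frac{f_i(z;\theta)}{f_i(z;\bar\theta)},
$$
where terms with $\pi_i(z;\bar\theta)=0$ are omitted. The regularized objective is $F_\beta(\theta,\bar\theta)=l(\theta)-\beta I(\theta,\bar\theta)$, with the value $-\infty$ if $l(\theta)=-\infty$. Since $I=l(\theta)-l(\bar\theta)-Q$, we have
\begin{equation}
\label{FQ}
F_\beta(\theta,\bar\theta)-l(\bar\theta)=\tau\big(l(\theta)-l(\bar\theta)\big)+\beta Q(\theta,\bar\theta).
\end{equation}
This is upper semicontinuous in $\theta$, so the iteration (\ref{kpp}) is well defined.

\begin{defn}
The {\em proximal gain} at $\bar\theta$ is $G_\beta(\bar\theta)=\max_{\theta\in\Theta}F_\beta(\theta,\bar\theta)-l(\bar\theta)\geq0$. The point $\bar\theta$ is {\em $\beta$-stable} if $G_\beta(\bar\theta)=0$.
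\end{defn}

Because $I\geq0$, the gain is nonincreasing in $\beta$.

\subsection{General properties: monotonicity and cluster points}

Every KPP sequence satisfies
\begin{equation}
\label{mono}
l(\theta^{k+1})\geq F_{\beta_k}(\theta^{k+1},\theta^k)=l(\theta^k)+G_{\beta_k}(\theta^k).
\end{equation}
Hence $\Delta(\theta^k)$ decreases to a limit and $G_{\beta_k}(\theta^k)\rightarrow0$. Moreover, expanding the product in Assumption \ref{ass1}(ii) and keeping two terms gives, for $0\leq s\leq1$,
\begin{equation}
\label{mix}
f_i\big(z;s\theta+(1-s)\theta'\big)\geq s^mf_i(z;\theta)+(1-s)^mf_i(z;\theta').
\end{equation}
In our models, the theorem of Chr\'etien and Hero therefore holds on the boundary as well.

\begin{prop}
\label{cluster}
If $\beta_k=\beta$ for all $k$, every cluster point of $(\theta^k)$ is $\beta$-stable.
\end{prop}

{\bf Proof}. By (\ref{FQ}) and (\ref{mix}), replacing $\theta$ by $s\theta+(1-s)\theta'$ lowers $F_\beta(\theta,\bar\theta)$ by at most $m\log(1/s)$. So the maximum defining $G_\beta$ equals the supremum over the relative interior of $\Theta$. At a relatively interior $\theta$, each $f_i(z;\cdot)$ is positive unless it vanishes identically, and $F_\beta(\theta,\cdot)-l(\cdot)$ is continuous on $\{l>-\infty\}$. Thus $G_\beta$ is lower semicontinuous on this set, which contains all cluster points. We conclude from $G_\beta(\theta^k)\rightarrow0$. \hfill$\Box$

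\section{Analysis of the limiting likelihood}
\label{global}

We now show that any relaxation of EM has a global guarantee, and that (\ref{Gamma}) is the best one.

\subsection{A global bound}

The penalty for jumping to a global maximizer may be infinite. The penalty for going most of the way is bounded, and this is enough.

\begin{lem}
\label{key}
Let $0<\beta\leq1$ and $l(\bar\theta)>-\infty$. For $0<s<1$,
\begin{equation}
\label{gain}
G_\beta(\bar\theta)\geq\tau\log\big(s^m+(1-s)^me^{\Delta(\bar\theta)}\big)+\beta m\log s.
\end{equation}
In particular $G_\beta(\bar\theta)\geq\tau\Delta(\bar\theta)-mh(\beta)$, and for $\beta<1$,
\begin{equation}
\label{gap}
\Delta(\bar\theta)\leq m\log\frac e\tau+\frac{G_\beta(\bar\theta)}\tau.
\end{equation}
\end{lem}

{\bf Proof}. Let $\theta^*$ maximize $l$ and take $\theta=s\bar\theta+(1-s)\theta^*$. By (\ref{mix}), $Q(\theta,\bar\theta)\geq m\log s$ and
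$$
l(\theta)-l(\bar\theta)\geq\frac1n\sum_i\log\big(s^m+(1-s)^me^{u_i}\big),\qquad u_i=\log\frac{g_i(\theta^*)}{g_i(\bar\theta)}.
$$
The summand is convex in $u_i$ and the mean of the $u_i$ is $\Delta(\bar\theta)$. Jensen's inequality and (\ref{FQ}) give (\ref{gain}). The second assertion is trivial for $\beta=1$. Otherwise take $s=\beta$ and drop $s^m$. The third follows because $\beta\log(1/\beta)\leq\tau$. \hfill$\Box$

We define $\Gamma_m(\beta)$ by (\ref{Gamma}) for $0\leq\beta<1$ and set $\Gamma_m(1)=+\infty$. Then $\Gamma_m(0)=0$, and $s=\beta$ gives $\Gamma_m(\beta)\leq mh(\beta)/\tau$. For $m\geq2$ and $0<\beta<1$ the ratio in (\ref{Gamma}) exceeds $1$ and blows up at both ends of $(0,1)$, so $\Gamma_m(\beta)>0$.

\begin{thm}
\label{glob}
In a model of degree $m$, every KPP sequence satisfies
$$
\Delta(\theta^{k+1})\leq\beta_k\Delta(\theta^k)+mh(\beta_k)\qquad\text{and}\qquad
\lim_{k\rightarrow\infty}\Delta(\theta^k)\leq\Gamma_m\big(\liminf_{k\rightarrow\infty}\beta_k\big).
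$$
\end{thm}

{\bf Proof}. The first inequality follows from (\ref{mono}) and Lemma \ref{key}. Let $D=\lim\Delta(\theta^k)$ and suppose $\beta=\liminf\beta_k<1$. Fix $s$ and pass to the limit in (\ref{gain}) along a subsequence on which $\beta_k\rightarrow\beta$. The left side tends to zero, so $s^m+(1-s)^me^D\leq s^{-m\beta/\tau}$. As $s$ is arbitrary, $D\leq\Gamma_m(\beta)$. \hfill$\Box$

For hidden Markov models and constant $\beta<1$, the limiting gap is thus at most $2h(\beta)/(1-\beta)$ per symbol, whatever the numbers of states and of symbols. For a given data set, a positive $\beta$ already removes every spurious limit.

\begin{cor}
For each model and data set there is $\beta^\circ>0$ such that, for constant $\beta_k=\beta<\beta^\circ$ and any starting point, all cluster points are global maximizers of $l$.
\end{cor}

{\bf Proof}. A cluster point $\bar\theta$ lies in the relative interior of some face of $\Theta$. On this face $I(\cdot,\bar\theta)$ is smooth near $\bar\theta$ and minimal at $\bar\theta$. By Proposition \ref{cluster}, $\bar\theta$ is then a critical point of the restriction of the polynomial $e^{nl}$ to the face. A polynomial has finitely many critical values, so $\Delta(\bar\theta)$ belongs to a finite set which does not depend on $\beta$ or $\theta^0$. Finally, $\Delta(\bar\theta)\leq\Gamma_m(\beta)$, which tends to zero with $\beta$. \hfill$\Box$

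\subsection{Sharpness of the bound}

\begin{thm}
\label{sharp}
Let $m\geq2$, $0<\beta\leq1$ and $0<D<\Gamma_m(\beta)$. There are a pooled model of degree $m$ and a nonempty open set of starting points from which every KPP sequence with $\inf_k\beta_k\geq\beta$ satisfies $\Delta(\theta^k)\geq D$ for all $k$.
\end{thm}

{\bf Proof}. Take $n=1$, $\theta=(s,1-s)$ and $g_1=s^m+e^D(1-s)^m$, and use $s$ as the parameter. Then $l^*=D$, $l(1)=0$ and $l'(1)=m$, so $l$ is strictly increasing on some interval $[s_0,1]$ with $s_0<1$. Since $D<\Gamma_m(\beta)$, the function $\tau l(s)+\beta m\log s$ is negative on $[0,1)$.

With $p=\bar s^m/g_1(\bar s)$ we have
$$
Q(s,\bar s)=mp\log\frac s{\bar s}+m(1-p)\log\frac{1-s}{1-\bar s}\leq mp\log s+o(1)
$$
as $\bar s\rightarrow1$, uniformly in $s$, because $1-p=O((1-\bar s)^m)$. By (\ref{FQ}) and compactness, there is $s_1\in(s_0,1)$ such that $F_\beta(s,\bar s)<l(\bar s)$ whenever $s\leq s_0$ and $\bar s>s_1$. The same holds with $\beta_k$ in place of $\beta$. An iterate in $(s_1,1]$ is therefore followed by one in $(s_0,1]$, which is not smaller since $l$ does not decrease. So the sequence stays in $(s_1,1]$, where $l\leq0$. \hfill$\Box$

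In particular, a relaxation sequence leads to the global maximum in all models of a given degree $m\geq2$ if and only if $\liminf\beta_k=0$.

\section{Analysis of the attainable relaxations}
\label{upper}

For $\beta<1$ the subproblem in (\ref{kpp}) need not be concave. We therefore ask when its stable points can be reached by any efficient method. From now on the model is pooled, the degree $m\geq2$ is fixed, and the input is the table of the rational numbers $c_i(z)$. Constants may depend on $m$, but not on $n$ or $N$.

\begin{defn}
A relaxation $\beta=\beta(n)$ is {\em attainable} in degree $m$ if some algorithm, given a pooled model and $\epsilon>0$, returns $\theta$ with $G_{\beta(n)}(\theta)\leq\epsilon$ in time polynomial in the input length and $1/\epsilon$.
\end{defn}

For $\bar\theta>0$ let $\nu\in\Theta$ be the EM update, that is, $\nu_a$ is the posterior expected proportion of the letter $a$ among the $mn$ draws. Then
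\begin{equation}
\label{em}
\nu_a=\frac{\bar\theta_a}m\frac{\partial l}{\partial\theta_a}(\bar\theta),\qquad
Q(\theta,\bar\theta)=m\sum_a\nu_a\log\frac{\theta_a}{\bar\theta_a},\qquad
l(\nu)-l(\bar\theta)\geq G_1(\bar\theta)\geq\frac m2|\nu-\bar\theta|^2,
\end{equation}
the last step by Pinsker's inequality. The uniform vector dominates $\theta/N$ for every $\theta\in\Theta$, so its gap is at most $m\log N$. From there EM reaches $G_1\leq\epsilon$ within $m\log N/\epsilon$ steps.

Informally, we go beyond $\beta=1$ as follows. Near a fixed point of EM, a slightly relaxed step can only gain by giving mass to letters which are nearly unused. The best rate of return of such a move is the maximum of a sum of roots of forms. We approximate this maximum within a factor of about $n^{\gamma_m}$, by means of a concave problem on a tree. If the move we find does not raise the likelihood, then no move has a rate much above $n^{\gamma_m}$. The proximal objective weights this rate by $1-\beta$, so the point is stable when $(1-\beta)n^{\gamma_m}$ is small.

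\subsection{A certificate of stability}

For $\bar\theta>0$ in $\Theta$ write
\begin{equation}
\label{expand}
\frac{g_i(\bar\theta+x)}{g_i(\bar\theta)}=1+\sum_{d=1}^mR_{i,d}(x),\qquad
A_d=\max_{x\in\Theta}\frac1n\sum_iR_{i,d}(x)^{1/d},
\end{equation}
where $R_{i,d}$ is a form of degree $d$ with nonnegative coefficients. By (\ref{em}), $A_1=m\max_a\nu_a/\bar\theta_a\geq m$.

\begin{prop}
\label{cert}
Let $B=2A_1/m$. If
$$
\tau mB^m\leq1\qquad\text{and}\qquad\tau\sum_{d=1}^md\,B^{m/d-1}A_d\leq\frac m2,
$$
then $G_\beta(\bar\theta)\leq mB\,|\nu-\bar\theta|$.
\end{prop}

{\bf Proof}. Let $\theta\in\Theta$ with $F_\beta(\theta,\bar\theta)>-\infty$. Split it as $\theta=u+x$ with $u_a=\min(\theta_a,B\bar\theta_a)$, and put $\rho_a=u_a/\bar\theta_a\in[0,B]$. The part of $g_i(u+x)$ of degree $d$ in $x$ has degree $m-d$ in $u$, so
$$
\frac{g_i(\theta)}{g_i(\bar\theta)}\leq\frac{g_i(u)}{g_i(\bar\theta)}+\sum_dB^{m-d}R_{i,d}(x).
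$$
The function $\psi(r)=\sup_{y\geq0}\{\log(y+r)-y+1\}$ equals $r$ on $[0,1]$ and $1+\log r$ on $[1,\infty)$. It is concave with $\psi(0)=0$, hence subadditive, and $\psi(r)\leq d\,r^{1/d}$. Therefore
$$
\log\Big(y+\sum_dr_d\Big)\leq y-1+\sum_dd\,r_d^{1/d}\qquad\text{for all }y,r_d\geq0.
$$
By the arithmetic-geometric mean inequality,
$$
\frac1n\sum_i\frac{g_i(u)}{g_i(\bar\theta)}=\frac1n\sum_{i,z}\pi_i(z;\bar\theta)\rho_{z_1}\cdots\rho_{z_m}\leq\sum_a\nu_a\rho_a^m.
$$
Combining the last three displays with the second hypothesis, we get
\begin{equation}
\label{c1}
\tau\big(l(\theta)-l(\bar\theta)\big)\leq\tau\sum_a\nu_a(\rho_a^m-1)+\frac m2|x|.
\end{equation}
Next, $\log(\theta_a/\bar\theta_a)\leq\log\rho_a+x_a/(B\bar\theta_a)$ and $\nu_a\leq B\bar\theta_a/2$, whence
\begin{equation}
\label{c2}
\beta Q(\theta,\bar\theta)\leq\beta m\sum_a\nu_a\log\rho_a+\frac m2|x|.
\end{equation}
The first hypothesis gives $\tau(m-1)B^m\leq\beta$, so $\tau(\rho^m-1)+\beta m\log\rho$ is concave on $(0,B]$. It lies below its tangent $m(\rho-1)$ at $\rho=1$. Finally $|x|=1-|u|=-\sum_a\bar\theta_a(\rho_a-1)$. Adding (\ref{c1}) and (\ref{c2}) thus yields
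$$
F_\beta(\theta,\bar\theta)-l(\bar\theta)\leq m\sum_a(\nu_a-\bar\theta_a)(\rho_a-1)\leq mB\,|\nu-\bar\theta|.
$$
\hfill$\Box$

\subsection{A concave problem on a tree}

We must now estimate the numbers $A_d$. Fix $1\leq d\leq m$ and forms
$$
R_i(x)=\sum_{z\in[N]^d}r_i(z)x_z,\qquad i=1,\ldots,n,
$$
not all zero, whose coefficients are nonnegative and symmetric in $z_1,\ldots,z_d$. Let
$$
V=\max_{x\in\Theta}\sum_iR_i(x)^{1/d}.
$$
Attach a weight $\mu_w\geq0$ to each word $w$ of length $1,\ldots,d$. Put $T_i(w)=r_i(w)$ when $w$ has length $d$, and
\begin{equation}
\label{tree}
T_i(w)=\Big(\sum_{a\in[N]}\big(\mu_{wa}T_i(wa)\big)^{1/j}\Big)^j\quad\text{when $w$ has length }d-j,\quad 1\leq j\leq d.
\end{equation}
With $\emptyset$ denoting the empty word, define
$$
\Psi(\mu)=\sum_iT_i(\emptyset)^{1/d}.
$$
For $j=1$ the function $T_i(w)$ is linear in $\mu$. For $j\geq2$, $T_i(w)^{1/j}$ is a sum of weighted geometric means of $\mu_{wa}$ and $T_i(wa)^{1/(j-1)}$. By induction, $\Psi$ is concave, nondecreasing and homogeneous of degree one.

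The exponent $\gamma_d$ arises in the next lemma.

\begin{lem}
\label{relax}
$\displaystyle\max_{|\mu|=1}\Psi(\mu)\geq\frac V{d\,n^{\gamma_d}}$.
\end{lem}

{\bf Proof}. Let $x$ attain $V$. Draw an index $J$ and a word $Z$ according to
$$
{\sf P}(J=i)=p_i=\frac{R_i(x)^{1/d}}V,\qquad{\sf P}(Z=z\mid J=i)=\frac{r_i(z)x_z}{R_i(x)}.
$$
Write $Z^k=Z_1\cdots Z_k$, and set $\mu_w={\sf P}(Z^k=w)$ for $w$ of length $k$, so that $|\mu|=d$. Let $H$ denote Shannon entropy and let $M_k=H(Z^k)-H(Z^k\mid J)$ be the mutual information of $J$ and $Z^k$.

{\bf Claim A}. {\em ${\sf E}\log T_J(\emptyset)\geq{\sf E}\log r_J(Z)-\sum_{k=1}^dM_k$.}

{\bf Proof of Claim A}. For a probability vector $(q_a)$ and numbers $y_a\geq0$, Jensen's inequality gives
\begin{equation}
\label{gibbs}
\log\sum_ay_a\geq\sum_aq_a\log\frac{y_a}{q_a}.
\end{equation}
Apply this in (\ref{tree}), with $j=d-k$ and with $(q_a)$ the conditional law of $Z_{k+1}$ given $(J,Z^k)$. Taking expectations,
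$$
{\sf E}\log T_J(Z^k)\geq{\sf E}\log T_J(Z^{k+1})-H(Z^{k+1})+(d-k)H(Z_{k+1}\mid J,Z^k).
$$
Sum over $k=0,\ldots,d-1$. By the chain rule the last terms add up to $\sum_{k=1}^dH(Z^k\mid J)$. \hfill$\Box$

Now let $D_k=-{\sf E}\log x_{Z^k}-H(Z^k\mid J)$. From the law of $Z$,
\begin{equation}
\label{Dd}
{\sf E}\log R_J(x)={\sf E}\log r_J(Z)-D_d.
\end{equation}

{\bf Claim B}. {\em $\sum_{k=1}^dM_k\leq D_d+d\gamma_d\log n$.}

{\bf Proof of Claim B}. On the one hand, $M_k\leq H(J)\leq\log n$. On the other hand, $M_k\leq D_k$, since the $x_w$ form a probability vector on the words of length $k$. Given $J$ the letters of $Z$ are exchangeable, so $H(Z_{k+1}\mid J,Z^k)$ is nonincreasing in $k$ and $H(Z^k\mid J)\geq\frac kdH(Z\mid J)$. This is a case of Han's inequality \cite{Han}. Since ${\sf E}\log x_{Z^k}=\frac kd{\sf E}\log x_Z$, we obtain $M_k\leq\frac kdD_d$.

Let $t=t_d$. Put $\alpha_k=1$ for $k<t$, $\alpha_t=d/t-(t-1)/2\in(0,1]$, and $\alpha_k=0$ for $t<k\leq d$. Then $\sum_kk\alpha_k=d$, and $\sum_k(1-\alpha_k)=d\gamma_d$ by (\ref{mgamma}). It remains to sum the inequalities $M_k\leq\alpha_k\frac kdD_d+(1-\alpha_k)\log n$. \hfill$\Box$

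The two claims and (\ref{Dd}) give ${\sf E}\log T_J(\emptyset)\geq{\sf E}\log R_J(x)-d\gamma_d\log n$. By (\ref{gibbs}),
$$
\log\Psi(\mu)\geq\sum_ip_i\log\frac{T_i(\emptyset)^{1/d}}{p_i}\geq\sum_ip_i\log\frac{R_i(x)^{1/d}}{p_i}-\gamma_d\log n=\log V-\gamma_d\log n.
$$
Dividing $\mu$ by $d$ finishes the proof. \hfill$\Box$

\subsection{From the tree back to the simplex}

We shall use twice the remark that if $b_{(1)}\geq b_{(2)}\geq\cdots$ are at most $n$ nonnegative numbers, then
\begin{equation}
\label{harm}
\max_s\,s\,b_{(s)}\geq\frac1\Lambda\sum_sb_{(s)}.
\end{equation}
The following lemma replaces sums by single terms at a cost which does not depend on $N$. It will serve in the lower bounds too.

\begin{lem}
\label{greedy}
Given $b_{ia}\geq0$, $i\in[n]$, $a\in[N]$, and $p\in\mathbb R_+^N$, there is $\lambda\in\mathbb R_+^N$ with
$$
|\lambda|\leq\Lambda^2|p|\qquad\text{and}\qquad\max_a\lambda_ab_{ia}\geq\sum_ap_ab_{ia}\quad\text{for all }i.
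$$
For rational data, $\lambda$ is computable in polynomial time.
\end{lem}

{\bf Proof}. Discard the rows $i$ whose sum is zero, and rescale so that $|p|=1$ and $\sum_ap_ab_{ia}=1$ in all other rows. Start from $\lambda=0$. While $k\geq1$ rows remain, some column $a$ has sum at least $k$ over these rows. By (\ref{harm}) there is $s$ such that its $s$th largest remaining entry $b$ satisfies $sb\geq k/\Lambda$. Add $1/b$ to $\lambda_a$ and remove the $s$ rows with the largest entries, which are now satisfied. This costs at most
$$
\frac{\Lambda s}k\leq\Lambda\Big(\frac1k+\frac1{k-1}+\cdots+\frac1{k-s+1}\Big),
$$
and the costs add up to at most $\Lambda^2$. \hfill$\Box$

\begin{lem}
\label{round}
For rational $r_i$ and $\mu$ one can compute in polynomial time $x\in\mathbb R_+^N$ such that $|x|\leq(2\Lambda^2)^{d-1}|\mu|$ and $R_i(x)\geq T_i(\emptyset)$ for all $i$.
\end{lem}

{\bf Proof}. For $w$ of length $d-j$ let $R_i^w(x)=\sum_{z\in[N]^j}r_i(wz)x_z$, and let $\mu[w]$ be the total weight of the words which strictly extend $w$. By induction on $j$ we construct $x^w\geq0$ with
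$$
|x^w|\leq(2\Lambda^2)^{j-1}\mu[w],\qquad R_i^w(x^w)\geq T_i(w)\quad\text{for all }i.
$$
For $j=1$ take $x_a^w=\mu_{wa}$. For $j\geq2$ put $y^a=\mu_{wa}e_a+x^{wa}$ and $p_a=|y^a|$. Then
$$
R_i^w(y^a)\geq\mu_{wa}T_i(wa),\qquad|p|\leq(2\Lambda^2)^{j-2}\mu[w].
$$
Ignoring the letters with $p_a=0$, choose rational $b_{ia}$ with $b_{ia}\leq R_i^w(y^a/p_a)^{1/j}\leq2b_{ia}$. Take $\lambda$ from Lemma \ref{greedy} and set $x^w=2\sum_a\lambda_ay^a/p_a$. Its norm is at most $2\Lambda^2|p|$. As $R_i^w$ is nondecreasing and homogeneous,
$$
R_i^w(x^w)^{1/j}\geq2\max_a\lambda_ab_{ia}\geq2\sum_ap_ab_{ia}\geq\sum_aR_i^w(y^a)^{1/j}\geq T_i(w)^{1/j}.
$$
The recursion has depth at most $m$, so the running time is polynomial. \hfill$\Box$

\begin{prop}
\label{oracle}
There is a constant $C$ such that, for rational $r_i$, one can compute in polynomial time $x\in\Theta$ with
$$
\sum_iR_i(x)^{1/d}\geq\frac V{C\,n^{\gamma_d}\Lambda^{2d-2}}.
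$$
\end{prop}

{\bf Proof}. Let $W$ be the number of weights. Restricting the simplex $|\mu|=1$ by $\mu_w\geq1/(2W)$ lowers the maximum of $\Psi$ by a factor of at most two, as one sees by averaging a maximizer with the uniform vector. On the restricted simplex $\Psi$ is smooth and concave, its values and gradients can be approximated in polynomial time, and $\Psi$, $1/\Psi$ and $\nabla\Psi$ are bounded by the exponential of a polynomial in the input length. The ellipsoid method \cite{GLS} therefore finds a rational $\mu$ within another factor of two. Apply Lemma \ref{round} to $\mu$, normalize the result, and use Lemma \ref{relax}. \hfill$\Box$

\subsection{The algorithm}

Let $\eta=\epsilon/(8mC\Lambda)$. Start from the uniform vector and repeat the following at the current point $\bar\theta$.

\begin{itemize}
\item {\bf EM step}. If $|\nu-\bar\theta|>\eta$, move to $\nu$.
\item {\bf Birth step}. Otherwise, for each $d\leq m$ with $A_d>0$, apply Proposition \ref{oracle} to the forms $R_{i,d}$ of (\ref{expand}) to get $x^d\in\Theta$. Examine the points
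$$
\frac{\bar\theta+\sigma x^d}{1+\sigma},\qquad\sigma=\frac s{4mn},\quad s=1,\ldots,n.
$$
If one of them multiplies $\prod_ig_i$ by at least $3/2$, move to it. If none does, return $\bar\theta$.
\end{itemize}

After each move the new point $\theta$ is rounded to a positive vector of $\Theta$ with a fixed denominator $K>N$. Give the letter $a$ the numerator $1+\lfloor(K-N)\theta_a\rfloor$ and distribute what is left arbitrarily. The result dominates $(1-N/K)\theta$, so $l$ drops by at most $-m\log(1-N/K)$.

\begin{thm}
\label{easy}
For each $m\geq2$ there is $c_m>0$ such that every relaxation with
$$
0\leq1-\beta\leq\frac{c_m}{n^{\gamma_m}(1+\log n)^{2m-1}}
$$
is attainable in degree $m$, by the deterministic algorithm above.
\end{thm}

{\bf Proof}. By (\ref{em}), each move raises $l$ by at least $\min\{m\eta^2/2,\,n^{-1}\log(3/2)\}$. Choose $K$, polynomial in $N$, $n$ and $1/\epsilon$, so that rounding loses at most half of this. The initial gap is at most $m\log N$. Hence the algorithm stops after polynomially many moves, each computed in polynomial time.

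Let $\bar\theta$ be the output, fix $d$ with $A_d>0$, and put $b_i=R_{i,d}(x^d)^{1/d}$. Suppose that $\sum_ib_i\geq4mn\Lambda$. By (\ref{harm}) there is $s$ with $s\,b_{(s)}\geq4mn$. For $\sigma=s/(4mn)$, at least $s$ indices then satisfy $R_{i,d}(\sigma x^d)\geq1$, hence $g_i(\bar\theta+\sigma x^d)\geq2g_i(\bar\theta)$, and no $g_i$ decreases. After normalization $\prod_ig_i$ is multiplied by at least
$$
2^s(1+\sigma)^{-mn}\geq(2e^{-1/4})^s>3/2,
$$
so the algorithm would not have stopped. Thus $\sum_ib_i<4mn\Lambda$, and Proposition \ref{oracle} gives
$$
A_d\leq4mC\,n^{\gamma_d}\Lambda^{2d-1},\qquad d=1,\ldots,m.
$$
In particular $B=2A_1/m\leq8C\Lambda$. Since $\gamma_d\leq\gamma_m$ and $m/d+2d\leq2m+1$, both $B^m$ and $B^{m/d-1}A_d$ are $O(n^{\gamma_m}\Lambda^{2m-1})$. For $c_m$ small enough, Proposition \ref{cert} applies and gives $G_\beta(\bar\theta)\leq mB\eta\leq\epsilon$. \hfill$\Box$

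\begin{rem}
{\rm The theorem also covers draws from several unknown distributions, provided one knows which distribution each draw comes from. Put all alphabets into one simplex. The total masses of the alphabets contribute a separate additive term to $l$ and do not affect $I$. Keeping them fixed shows that the gain in the original model is at most the gain in the pooled one.}
\end{rem}

\section{Analysis of the unattainable relaxations}
\label{lower}

By (\ref{gap}), a nearly stable point has a small gap. To show that Theorem \ref{easy} has the right exponent, it is therefore enough to show that small gaps are hard to achieve.

\subsection{Hypotheses and statements}

The Exponential Time Hypothesis (ETH) \cite{IP} says that, for some $c>0$, 3SAT with $v$ variables cannot be solved in time $O(2^{cv})$. The Strongish Planted Clique Hypothesis (SPCH) \cite{MRS} says that, for some $\delta\in(0,1/2)$, no randomized algorithm running in time $v^{o(\log v)}$ accepts a uniformly random graph on $v$ vertices with probability at most $1/3$, and accepts with probability at least $2/3$ once a clique has been planted on $\lceil v^\delta\rceil$ random vertices.

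\begin{thm}
\label{inapprox}
Let $m\geq2$, $0\leq\gamma<\gamma_m$ and $C_0>0$. Suppose that a polynomial time algorithm returns, for every pooled model of degree $m$, a point with
\begin{equation}
\label{toogood}
\Delta(\theta)\leq m\gamma\log n+C_0.
\end{equation}
Then {\rm (i)} if $\gamma=0$, ${\rm P}={\rm NP}$; {\rm (ii)} if $m=2$, ETH is false; {\rm (iii)} in all cases, SPCH is false.
\end{thm}

\begin{cor}
\label{hard}
Let $m\geq2$. No constant $\beta\in(0,1)$ is attainable in degree $m$ unless ${\rm P}={\rm NP}$. For $0<\gamma<\gamma_m$, the relaxation $\beta=1-n^{-\gamma}$, $n\geq2$, is not attainable under SPCH, nor under ETH if $m=2$.
\end{cor}

{\bf Proof}. Run the supposed algorithm with $\epsilon=1/n$. By (\ref{gap}), its output satisfies (\ref{toogood}), with $\gamma=0$ in the first case. (A single observation can be duplicated without changing $l$.) \hfill$\Box$

The same lower bounds hold for computing a single KPP step within $\epsilon$. Indeed, one could repeat such steps, with rounding, until one raises $l$ by less than $\epsilon$, and the point where this happens has gain at most $2\epsilon$.

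\subsection{Reduction from constraint satisfaction}

A binary constraint system consists of a graph on $p$ variables, a finite set of labels and, for each edge $e=\{u,u'\}$, a set $\mathcal C_e$ of allowed pairs of labels. Its value is the largest fraction of edges satisfied by a labeling. We use two known theorems.

\begin{itemize}
\item For every $\zeta>0$ it is NP-hard to distinguish value $1$ from value at most $\zeta$ \cite{ALMSS,Raz}.
\item Under ETH, no polynomial time algorithm distinguishes value $1$ from value less than $2^{(\log_2p)^{2/3}}/p$, for systems on the complete graph \cite{DM}.
\end{itemize}

{\bf Proof of Theorem \ref{inapprox}(i) and (ii)}. We may assume that no $\mathcal C_e$ is empty. Take one letter $(u,a)$ for each variable $u$ and label $a$, one more letter $*$, and one observation per edge, with
$$
g_e(\theta)=\theta_*^{m-2}\sum_{(a,a')\in\mathcal C_e}\theta_{(u,a)}\theta_{(u',a')}.
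$$
Write $\theta_{(u,a)}=w_u\chi_u(a)$, where $\chi_u$ is a probability vector. Let $P_e$ be the probability that $e$ is satisfied by independent labels drawn from the $\chi_u$, and let $P(\theta)$ be the mean of the $P_e$. This number is easy to compute and is at most the value. We have
$$
l(\theta)=l_0(\theta_*,w)+\frac1n\sum_e\log P_e,
$$
where $l_0$ does not depend on the $\chi_u$. If the value is $1$, then $l^*=\max l_0$, so $\Delta(\theta)\geq-\log P(\theta)$ by Jensen's inequality. In this case the output of the algorithm satisfies $P(\theta)\geq e^{-C_0}n^{-m\gamma}$.

For $\gamma=0$, this distinguishes value $1$ from value at most $e^{-C_0}/2$, which proves (i). For $m=2$ and the complete graph, $n\leq p^2$ and $P(\theta)\geq e^{-C_0}p^{-4\gamma}$ with $4\gamma<1$. This exceeds $2^{(\log_2p)^{2/3}}/p$ for large $p$, and systems with bounded $p$ are solved by enumeration. This proves (ii). \hfill$\Box$

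\subsection{Reduction from planted clique}

For general $m$ we look for data on which Claim B of Lemma \ref{relax} is tight. Any $j$ letters should reveal a fraction $\min(j/t_m,1)$ of the information about the observation, which suggests indexing the observations by a Reed--Solomon code. We then hide the good letters in a graph so sparse that, without them, only tree-like explanations of the data exist.

{\bf Proof of Theorem \ref{inapprox}(iii)}. Fix $\delta\in(0,1/2)$ and let $\mathcal G$ be a graph on $v$ vertices, with $v$ large. Put
$$
t=t_m,\qquad\ell=\lceil\sqrt{\log_2v}\,\rceil,\qquad r=\lceil64\ell/\delta^2\rceil.
$$
Choose a prime $q$ between $v^{\delta^2/(64t)}$ and twice this number, and let $n=q^t$. Then $q>m$, $mn\leq v^{\delta^2/32}$ and $r=O(\sqrt{\log n})$.

A {\em site} is a pair $(j,\xi)\in[m]\times\mathbb F_q$. For each site draw $\lceil v^{(1-\delta)\ell+1}\rceil$ independent uniform $\ell$-tuples of vertices. Each draw is a separate letter, belonging to that site, so $N\leq v^{(1-\delta)\ell+2}\leq v^\ell$. Two distinct letters are {\em adjacent} if each vertex of one is equal or adjacent in $\mathcal G$ to each vertex of the other.

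The observations are the $n$ polynomials $P$ of degree less than $t$ over $\mathbb F_q$. Set $c_P(z)=1$ if $z_1,\ldots,z_m$ are pairwise adjacent and $z_j$ belongs to the site $(j,P(j))$ for each $j$, and $c_P(z)=0$ otherwise. If some $c_P$ vanishes identically, reject $\mathcal G$. The construction takes time $v^{O(\sqrt{\log v})}$.

{\bf Claim A}. {\em If a clique is planted, then with probability $1-o(1)$ no $c_P$ vanishes identically and $l^*\geq-m\log(mq)$.}

{\bf Proof of Claim A}. A tuple lies in the clique with probability at least $v^{-(1-\delta)\ell}$. So, except with probability $mqe^{-v}$, each site has such a letter. Choose one per site. These letters are pairwise adjacent, and the uniform distribution on them gives $g_P=(mq)^{-m}$ for all $P$. \hfill$\Box$

The next claim follows the soundness analysis of \cite{MRS}. We prove it because we need it for sets whose size is a power of $v$.

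{\bf Claim B}. {\em If $\mathcal G$ is uniformly random, then with probability $1-o(1)$ every nonempty set of at most $mn$ letters contains a letter with fewer than $r$ neighbors in the set.}

{\bf Proof of Claim B}. We first show that, with probability $1-o(1)$, any $s\leq mn$ letters cover at least $\delta s\ell/2$ vertices. If $s$ given letters do not, then at least $(1-\delta/2)s\ell$ of their $s\ell$ entries repeat an earlier entry. Given the past, each entry does so with probability at most $s\ell/v\leq v^{-1+\delta/4}$. The probability that some set fails is thus at most
$$
\sum_{s\geq1}N^s2^{s\ell}v^{-(1-3\delta/4)s\ell}\leq\sum_{s\geq1}\big(2^\ell v^{2-\delta\ell/4}\big)^s=o(1).
$$

Now fix letters with this covering property. They are independent of $\mathcal G$. A counterexample to the claim yields $s\leq mn$ letters, each with $r$ designated neighbors among them. There are at most $N^s(mn)^{rs}$ such configurations. A configuration covers at least $\delta s\ell/2$ vertices, and requires each of them to be adjacent in $\mathcal G$ to at least $\delta r\ell/2-1\geq\delta r\ell/4$ others. It therefore prescribes at least $\delta^2rs\ell^2/16$ edges, which are all present with probability at most $v^{-\delta^2rs/16}$. The total probability is at most $\sum_{s\geq1}(v^{\ell-\delta^2r/32})^s=o(1)$. \hfill$\Box$

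{\bf Claim C}. {\em On the event of Claim B, $l^*\leq-m\log q-m\gamma_m\log n+O(\log\log n)$.}

{\bf Proof of Claim C}. Let $l(\theta)>-\infty$. Apply Lemma \ref{greedy}, with $p=\theta$, to the sum over the first letter in $g_P(\theta)$. We obtain $\lambda^1$ with $|\lambda^1|\leq\Lambda^2$ and, for each $P$, a letter $z_1^P$ such that
$$
g_P(\theta)\leq\lambda^1_{z_1^P}\sum_{z_2,\ldots,z_m}c_P(z_1^Pz_2\cdots z_m)\theta_{z_2}\cdots\theta_{z_m}.
$$
Apply the lemma again to the sum over $z_2$, and so on. With $x=\lambda^1+\cdots+\lambda^m$, we get $|x|\leq m\Lambda^2$ and words $z^P$ such that $c_P(z^P)=1$ and $g_P(\theta)\leq x_{z^P}$.

These words use at most $mn$ letters. By Claim B we can order those letters so that each has fewer than $r$ earlier neighbors: repeatedly remove a letter of low degree and give it the last free position. Let $a_1(P),\ldots,a_m(P)$ be the letters of $z^P$ in this order.

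Fix $j$ and a letter $a$. If $a_j(P)=a$, then $a_1(P),\ldots,a_{j-1}(P)$ are earlier neighbors of $a$, which leaves at most $r^{j-1}$ choices for them. The sites of these $j$ letters prescribe the values of $P$ at $j$ distinct points, which leaves at most $q^{t-\min(j,t)}$ choices for $P$. Hence
$$
\frac1n\sum_Px_{a_j(P)}\leq|x|\,r^{j-1}q^{-\min(j,t)}.
$$
By Jensen's inequality,
$$
l(\theta)\leq\sum_{j=1}^m\frac1n\sum_P\log x_{a_j(P)}\leq m\log(m\Lambda^2r^m)-\log q\sum_{j=1}^m\min(j,t).
$$
The last sum equals $mt-t(t-1)/2$, which is $m+tm\gamma_m$ by (\ref{mgamma}). Since $t\log q=\log n$, the claim follows. \hfill$\Box$

Run the supposed algorithm on this model, and accept if its output satisfies
$$
l(\theta)\geq-m\log q-\frac m2(\gamma+\gamma_m)\log n,
$$
both sides being computed within an error of one. By Claim A and (\ref{toogood}), a planted graph is accepted with probability $1-o(1)$. By Claims B and C, a uniformly random graph is accepted with probability $o(1)$. The running time is $v^{O(\sqrt{\log v})}$ and $\delta$ was arbitrary, so SPCH is false. \hfill$\Box$

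\begin{rem}
{\rm The proof needs less than SPCH, namely that planted cliques cannot be detected in time $v^{O(\sqrt{\log v})}$. Its models have $N=\exp(O((\log n)^{3/2}))$ letters. Since $t\leq m$, each word is compatible with at most one observation, so the observed data are a deterministic function of the complete data.}
\end{rem}

\section{Application}
\label{appl}

We now apply the preceding results to likelihood maximization itself, and then specialize to the estimation of allele frequencies.

\subsection{The best polynomial time accuracy}

\begin{thm}
\label{mle}
For each $m\geq2$, a deterministic polynomial time algorithm finds, in every pooled model of degree $m$ with $n\geq3$ observations, a point with
$$
l(\theta)\geq l^*-m\gamma_m\log n-O(\log\log n).
$$
Under SPCH, or under ETH if $m=2$, the coefficient $m\gamma_m$ cannot be lowered.
\end{thm}

{\bf Proof}. Apply Theorem \ref{easy} with the largest allowed $\tau$ and with $\epsilon\in[\tau/2,\tau]$, and use (\ref{gap}). The second assertion is Theorem \ref{inapprox}. \hfill$\Box$

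\subsection{Diploid gene counting}

Let $\theta$ be the vector of allele frequencies in a population in Hardy--Weinberg equilibrium. Each individual carries two independent alleles, and its phenotype only tells us that the pair lies in a known set. This is a pooled model with $m=2$, and EM is the gene counting method.

Consider $n=k^2>2$ individuals indexed by $(i,j)\in[k]^2$, and alleles with frequencies $a_i$, $b_j$ and $y_{ij}$. Suppose that the individual $(i,j)$ is either homozygous for the allele of frequency $y_{ij}$ or carries those of frequencies $a_i$ and $b_j$, so that
$$
g_{ij}=y_{ij}^2+2a_ib_j.
$$
The point $\theta^\circ$ with $y_{ij}=1/n$ has $l=-2\log n$. The point with $a_i=b_j=1/(2k)$ has $l=-\log(2n)$. So $\Delta(\theta^\circ)\geq\log(n/2)$. Yet $\theta^\circ$ is a strict local maximizer. Indeed, with $\sigma=|a|+|b|$ and $y=(1-\sigma)y'$, we have near $\theta^\circ$
$$
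l=2\log(1-\sigma)+\frac2n\sum_{i,j}\log y'_{ij}+O(\sigma^2).
$$
The EM map is continuous near $\theta^\circ$, fixes it and does not decrease $l$. Hence EM stays near $\theta^\circ$ when started close enough. For this classical problem we obtain the following picture.

\vspace{.2cm}

{\bf 1.} Gene counting can be trapped at a gap of at least $\log(n/2)$.

{\bf 2.} Exact KPP steps with a fixed $\beta<1$ lead to a bounded gap. For instance $\Gamma_2(1/2)<\log15$, by taking $s=0.55$ in (\ref{Gamma}). Finding their stable points is NP-hard.

{\bf 3.} Polynomial time suffices for $1-\beta=n^{-1/4-o(1)}$ and a gap of $(\frac12+o(1))\log n$. Under ETH, neither $\frac14$ nor $\frac12$ can be lowered.

\section{Conclusions}

We have determined the global effect of the relaxation parameter of Chr\'etien and Hero. In discrete latent variable models, every $\beta<1$ turns EM into a global approximation method, whose worst limiting gap is $\Gamma_m(\beta)$. In pooled models the corresponding stability property can be reached in polynomial time up to $1-\beta=n^{-\gamma_m}$, within logarithmic factors. Under the stated hypotheses this exponent is optimal, and no polynomial time method of any kind has a better leading term in its worst-case gap.

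The lower bounds are conditional and concern the worst case over alphabets of all sizes, so the threshold may be different when $N$ is bounded by a fixed power of $n$. The running time of our algorithm has an exponent which grows with $m$. The exact threshold remains open for models in which hidden variables select the distribution to be drawn from, such as hidden Markov models, although Theorem \ref{glob} applies to them.

\end{document}
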